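# SPARSE NONSYMMETRIC PRECONDITIONERS THAT MAKE THE GENERALIZED SOR-LIKE METHOD TERMINATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized SOR-like method of Feng and Shao admits a nonsymmetric preconditioner $Q$, provided that $Q^{-1}S$ has real eigenvalues of one sign, where $S$ is the $n\times n$ Schur complement. We ask how good a sparse $Q$ of this kind can be. For every symmetric positive definite $S$, a real tridiagonal $Q$ can give $Q^{-1}S$ any nonzero real eigenvalues, and a real $Q$ of half-bandwidth $w\ge1$ can make the method terminate within $\lceil n/w\rceil+1$ steps. For almost every $S$, termination in $K$ steps requires at least $n^2/K$ nonzero entries in $Q$, and this bound is asymptotically sharp when $K\to\infty$ and $K/n\to0$. The banded preconditioners come from a real counterpart of Friedland's multiplicative inverse eigenvalue theorem, which also prescribes the Jordan form. These are existence results in exact arithmetic; no efficient construction is claimed.

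*AMS Mathematics Subject Classification:* 65F10, 65F08, 15A29

*Key words and phrases:* Saddle point problems; generalized SOR-like method; sparse preconditioner; inverse eigenvalue problem; finite termination

## 1. Introduction

Consider the linear system

$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1}$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $n$. The Schur complement $S=B^TA^{-1}B$ is usually dense, and it can be any symmetric positive definite matrix. The SOR-like method of Golub, Wu and Yuan [10] replaces $S$ by a simpler matrix $Q$. When $Q^{-1}S$ has positive eigenvalues with extreme ratio $\kappa$, the two-parameter version of Bai, Parlett and Wang [2] has the optimal convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Many later variants have the same optimum [14], so further gains must come from $Q$. Optimal symmetric preconditioners with a given sparsity pattern were studied by Greenbaum and Rodrigue [12]. A symmetric $Q$ gives $\kappa=1$ only if it is a multiple of $S$.

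The convergence theorems of Feng and Shao [6] do not assume that $Q$ is symmetric. They ask only for a nonsingular, easily inverted $Q$ such that $Q^{-1}S$ has real eigenvalues of one sign. The four choices tested in [6] are nevertheless all symmetric. *How fast can the method be made by a sparse $Q$ that satisfies just these hypotheses?*

This leads to a multiplicative inverse eigenvalue problem. Friedland [8] proved that if all principal minors of $P$ are nonzero, then a *complex* diagonal $Q$ can give $PQ$ any spectrum. Rosenthal and Wang [17] treated general varieties of multipliers over algebraically closed fields, and noted that other fields appear much harder. Over the reals, Fisher and Fuller [7] obtained positive eigenvalues, but not prescribed ones, with a diagonal $Q$. Feedback theory gives real assignment results for generic systems [19], and for controllable systems when whole rows or columns are free [16]. The case $P=I$ belongs to the theory of spectrally arbitrary patterns and inverse problems for graphs [4, 9, 13]. We know of no earlier result for a real banded multiplier and every positive definite $P$.

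In this paper we prove such a result. If the leading principal minors of the real matrix $P$ are nonzero, then a real $Q$ of half-bandwidth $w$ makes $PQ$ similar to any prescribed real matrix whose geometric multiplicities are at most $w$ (Theorem 1). The same holds for a larger class of patterns, which for $w=1$ contains every connected graph, suitably numbered. Hence the best convergence factor over tridiagonal $Q$ is zero for every problem (1), and the relevant quantity becomes the number of steps to termination. For almost every $S$ we determine this number within a constant factor for each bandwidth, and asymptotically in terms of the number of nonzeros of $Q$ (Corollary 1).

Section 2 recalls the method and proves these results. Section 3 gives two examples that compare termination with the actual reduction of the error.

## 2. The generalized SOR-like method with a sparse preconditioner

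Matrices and parameters are real throughout. Let $Q$ be nonsingular, $\omega\ne0$ and $h\ne\alpha r$. Written by components, the method of [6] is

$$\begin{aligned}x^{(k+1)}&=(1-\omega)x^{(k)}+\omega A^{-1}(b-By^{(k)}),\\ y^{(k+1)}&=y^{(k)}+\frac{1}{h-\alpha r}\,Q^{-1}\Big[\omega q-B^T\big(rx^{(k+1)}+(\omega-r)x^{(k)}\big)\Big].\end{aligned}\tag{2}$$

With $c=\omega/(h-\alpha r)$, its iteration matrix is

$$M=\begin{pmatrix}(1-\omega)I&-\omega A^{-1}B\\ c(r-1)Q^{-1}B^T&I+crQ^{-1}S\end{pmatrix}.\tag{3}$$

The method *terminates in $K$ steps* if $M^K=0$, that is, if the $K$th iterate is exact for all right-hand sides and initial vectors. For the choice

$$\omega=r=1,\qquad h-\alpha=-1,\tag{4}$$

the first block column of $M$ vanishes and its last diagonal block is $I-Q^{-1}S$. Thus, under (4),

$$(I-Q^{-1}S)^k=0\quad\Longrightarrow\quad M^{k+1}=0.\tag{5}$$

Let $1\le w\le n$. We call a graph on $\{1,\dots,n\}$ a *$w$-pattern* if each vertex $j$ is adjacent to at least $\min(w,j-1)$ of the vertices $1,\dots,j-1$. Its *pattern space* $\mathcal L$ consists of the matrices $Q$ with $q_{ij}=0$ whenever $i\ne j$ are nonadjacent. The matrices of half-bandwidth $w$, meaning $q_{ij}=0$ for $|i-j|>w$, form such a space.

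We write $e_i$ for the unit vectors and $J_a$ for the upper triangular nilpotent Jordan block of order $a$. A subspace $\mathcal V\subset\mathbb R^{n\times n}$ is *transversal at* $H\in\mathcal V$ if

$$\mathcal V+\{ZH-HZ:Z\in\mathbb R^{n\times n}\}=\mathbb R^{n\times n}.$$

The first lemma is standard; see [1] and, for patterns, [5]. The idea of perturbing a nondegenerate nilpotent matrix and then rescaling comes from [4, 9]. Our task is to find such a nilpotent matrix in $P\mathcal L$ for every $P$.

**Lemma 1.** *Suppose that $\mathcal V$ is transversal at $H$. Then there is a real analytic map $Y\mapsto\Theta(Y)$ from a neighborhood of $H$ in $\mathbb R^{n\times n}$ to the nonsingular matrices, with $\Theta(H)=I$, such that $\Theta(Y)Y\Theta(Y)^{-1}$ belongs to $\mathcal V$ and $\mathcal V$ is transversal at this matrix.*

*Proof.* The map $(\Theta,V)\mapsto\Theta^{-1}V\Theta$, where $V\in\mathcal V$, has a surjective derivative at $(I,H)$. It therefore has an analytic local right inverse. Transversality is an open condition, so it holds at all points of $\mathcal V$ near $H$. □

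The next lemma lengthens a Jordan block by a small perturbation, along a curve on which the null vectors turn.

**Lemma 2.** *Let $a\ge1$. For $0<\eta<1$ there is an analytic curve $Y_\eta(t)$, $\eta^{2a+1}\le t\le\eta$, of matrices similar to $J_{a+1}$, with analytic nonzero right and left null vectors $\zeta(t)$ and $\zeta'(t)$, such that the following hold as $\eta\to0$.*

*(i) $Y_\eta(t)\to J_a\oplus0$ uniformly in $t$.*

*(ii) After rescaling each vector, $(\zeta,\zeta')$ tends to $(e_{a+1},e_a)$ at the endpoint $t=\eta$, and to $(e_1,e_{a+1})$ at the other endpoint.*

*Proof.* Put $\varepsilon=\eta^2$, $t^*=\varepsilon^{a+1}/t$ and

$$Y_\eta(t)=\begin{pmatrix}J_a-e_a(\varepsilon^a,\varepsilon^{a-1},\dots,\varepsilon)&-t^*e_a\\ te_1^T&\varepsilon\end{pmatrix}.$$

The leading block is the companion matrix of $\chi(\lambda)=\lambda^a+\varepsilon\lambda^{a-1}+\dots+\varepsilon^a$. Hence

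$$\det(\lambda I-Y_\eta(t))=(\lambda-\varepsilon)\chi(\lambda)+tt^*=\lambda^{a+1}.$$

The matrix is lower Hessenberg with nonzero superdiagonal, so it has a single Jordan block. Direct multiplication verifies the null vectors

$$\zeta=(1,0,\dots,0,-t/\varepsilon)^T,\qquad \zeta'=(\varepsilon^{a-1},\dots,\varepsilon,1,t^*/\varepsilon)^T.$$

Since $0<t,t^*\le\eta$, we have (i). At $t=\eta$ the pair $(t/\varepsilon,t^*/\varepsilon)$ equals $(\eta^{-1},\eta^{2a-1})$, and at the other endpoint its entries are exchanged. This gives (ii). □

Let $k_1\ge\dots\ge k_w\ge k_1-1$ be the positive integers with sum $n$, and put

$$N_n=J_{k_1}\oplus\dots\oplus J_{k_w}.$$

Thus $k_1=\lceil n/w\rceil$. Let $f_i$ and $l_i$ be the unit vectors at the first and last positions of the $i$th block. They form bases of $\ker N_n$ and $\ker N_n^T$, respectively. A list of vectors $z_1,\dots,z_w$ is *in general position* if, for each $d\le w$, all $d\times d$ minors of the matrix $(z_1,\dots,z_d)$ are nonzero.

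**Lemma 3.** *Suppose that the leading principal minors of $P\in\mathbb R^{n\times n}$ are nonzero, and let $\mathcal L$ be the space of a $w$-pattern. Then there is a nonsingular $T$ such that*

*(a) $H=TN_nT^{-1}$ belongs to $P\mathcal L$, and $P\mathcal L$ is transversal at $H$;*

*(b) the lists $z_i=Tf_i$ and $z_i'=P^TT^{-T}l_i$, $1\le i\le w$, are both in general position.*

*Proof.* We fix $w$ and use induction on $n$. If $n=w$, then $N_n=0$ and $P\mathcal L$ is the whole matrix space, so a generic $T$ will do.

Let $\hat P$ and $\hat{\mathcal L}$ have order $n+1$. Let $P$ and $\mathcal L$ be their leading parts of order $n$, and choose $T$ for these by induction. We can write

$$\hat P=G\begin{pmatrix}P&p\\0&\sigma\end{pmatrix},\qquad G=\begin{pmatrix}I&0\\g^T&1\end{pmatrix},\qquad\sigma\ne0.$$

*Step 1: we may assume that the lists $z_w,z_1,\dots,z_{w-1}$ and $z_w',z_1',\dots,z_{w-1}'$ are also in general position.*

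Replacing $T$ by $TC$, where $C$ is nonsingular and commutes with $N_n$, does not change $H$. Each minor concerned is a rational function on the linear space of matrices $C$ commuting with $N_n$. It suffices to show that none of these functions vanishes identically. The minors in (b), and hence all those of order $w$, are nonzero at $C=I$.

Consider a maximal minor of $(z_w,z_1,\dots,z_{d-1})$ with $d<w$. Let $E$ send the basis vectors of block $w$, in order, to the first $k_w$ basis vectors of block $d$, and let it annihilate the other blocks. Then $E$ commutes with $N_n$ and $E^2=0$. The choice $C=I+\tau E$ replaces $z_w$ by $z_w+\tau z_d$ and fixes the other $z_i$. By (b), the minor is then an affine function of $\tau$ with nonzero slope. The same argument applies to the $z_i'$, with $N_n^T$ and $C^{-T}$ in place of $N_n$ and $C$, and with each block read backwards.

*Step 2: the space $\mathcal V=G^{-1}\hat P\hat{\mathcal L}G$ is transversal at $H\oplus0$.*

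Its elements are

$$G^{-1}\hat P\begin{pmatrix}R&u\\v^T&\delta\end{pmatrix}G=\begin{pmatrix}P(R+ug^T)+p(v+\delta g)^T&Pu+\delta p\\ \sigma(v+\delta g)^T&\sigma\delta\end{pmatrix},\tag{6}$$

where $R\in\mathcal L$, $\delta\in\mathbb R$, and $u,v$ are supported on the neighbors of vertex $n+1$. In particular $H\oplus0\in\mathcal V$. The commutators with $H\oplus0$ are the matrices

$$\begin{pmatrix}Z_{11}H-HZ_{11}&-HZ_{12}\\Z_{21}H&0\end{pmatrix}.\tag{7}$$

Vertex $n+1$ has at least $w$ neighbors. By (b), the maps $v\mapsto(z_i^Tv)_i$ and $u\mapsto((z_i')^Tu)_i$ are therefore onto $\mathbb R^w$. The $z_i$ span $\ker H$ and the $P^{-T}z_i'$ span $\ker H^T$. So $v^T$ is arbitrary modulo the row space of $H$, and $Pu$ is arbitrary modulo the range of $H$.

To write a given matrix as a sum of (6) and (7), first choose $\delta$ to match its last entry. Then choose $u,v,Z_{12},Z_{21}$ to match the off-diagonal blocks. Finally choose $R$ and $Z_{11}$ by (a).

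*Step 3: we lengthen the last block.*

Put $W_0=G(T\oplus1)$. By Step 2, the space $W_0^{-1}\hat P\hat{\mathcal L}W_0$ is transversal at $N_n\oplus0$. Let $\Theta$ be the map that Lemma 1 gives for this space. Apply Lemma 2 with $a=k_w$, and for small $\eta$ set

$$Y(t)=J_{k_1}\oplus\dots\oplus J_{k_{w-1}}\oplus Y_\eta(t),\qquad W(t)=W_0\,\Theta(Y(t)).$$

Then $W(t)Y(t)W(t)^{-1}$ lies in $\hat P\hat{\mathcal L}$, and this space is transversal there. The Jordan blocks have orders $k_w+1,k_1,\dots,k_{w-1}$, which are those of $N_{n+1}$. Thus (a) holds for every $t$.

Choose a Jordan basis of $Y_\eta(t)$ and place this block first. Up to nonzero scalar factors, the two lists in (b) are then the columns of

$$W(t)\,(\zeta,f_1,\dots,f_{w-1})\quad\text{and}\quad\hat P^TW(t)^{-T}(\zeta',l_1,\dots,l_{w-1}).\tag{8}$$

Here all vectors are padded with zeros, and $\zeta,\zeta'$ occupy the last $a+1$ positions. As $\eta\to0$, uniformly in $t$,

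$$W(t)\to\begin{pmatrix}T&0\\ *&1\end{pmatrix},\qquad \hat P^TW(t)^{-T}\to\begin{pmatrix}P^TT^{-T}&0\\ *&\sigma\end{pmatrix}.$$

By Lemma 2(ii), the first matrix in (8), with its first column rescaled, tends at the two endpoints to

$$\begin{pmatrix}0&z_1&\cdots&z_{w-1}\\1&*&\cdots&*\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}z_w&z_1&\cdots&z_{w-1}\\ *&*&\cdots&*\end{pmatrix}.$$

Take a $d\times d$ minor in the first $d$ columns. If it uses row $n+1$, it is nonzero in the first limit by (b). Otherwise it is nonzero in the second limit by Step 1. The same holds for the second matrix in (8), with the endpoints exchanged.

Now fix $\eta$ sufficiently small. Each of the finitely many required minors of (8) is analytic in $t$ and nonzero at one endpoint, so it has finitely many zeros. Any $t$ avoiding all these zeros gives (b). □

**Theorem 1.** *Suppose that the leading principal minors of $P\in\mathbb R^{n\times n}$ are nonzero, and let $\mathcal L$ be the space of a $w$-pattern. If every complex eigenvalue of $X\in\mathbb R^{n\times n}$ has geometric multiplicity at most $w$, then $PQ$ is similar to $X$ for some $Q\in\mathcal L$. In particular, every real monic polynomial of degree $n$ is the characteristic polynomial of $PQ$ for some real tridiagonal $Q$.*

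*Proof.* Let $\mathcal U$ be the interior of the set of matrices similar to a member of $P\mathcal L$. It is invariant under similarity and under multiplication by nonzero scalars. By Lemmas 1 and 3, it contains $N_n$.

We next use a classical perturbation of Jordan blocks. For $i\ge j\ge1$ and $\tau\ne0$, the matrix $(J_i\oplus J_j)+\tau e_ie_{i+j}^T$ is nilpotent of index $i+1$ and has nullity at most two. Its blocks therefore have orders $i+1$ and $j-1$, where order zero means no block. Since $\mathcal U$ is open, the replacement $(i,j)\to(i+1,j-1)$ of two block orders keeps a nilpotent matrix in $\mathcal U$.

Any $w$ nonnegative integers with sum $n$ can be brought to $k_1,\dots,k_w$ by repeatedly moving a unit from a largest entry to a smallest one. Reversing these moves shows that $\mathcal U$ contains every nilpotent matrix with at most $w$ blocks.

By the rational canonical form, $X$ is similar to a direct sum of companion matrices of at most $w$ polynomials $\psi_i$. So $\tau X$ is similar to the direct sum of the companion matrices of $\tau^{\deg\psi_i}\psi_i(\lambda/\tau)$. As $\tau\to0$, this sum tends to a nilpotent matrix with at most $w$ blocks. Hence $\tau X\in\mathcal U$ for small $\tau\ne0$, and so $X\in\mathcal U$. The last assertion is the case in which $w=1$ and $X$ is a companion matrix. □

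**Theorem 2.** *Suppose that $A$ is symmetric positive definite, $B$ has full column rank, and $\mathcal L$ is the space of a $w$-pattern.*

*(a) Any $n$ nonzero real numbers are the eigenvalues of $Q^{-1}S$ for some nonsingular $Q\in\mathcal L$.*

*(b) There is a nonsingular $Q\in\mathcal L$ such that all eigenvalues of $Q^{-1}S$ equal $1$ and the method (2), with parameters (4), terminates in $\lceil n/w\rceil+1$ steps.*

*Proof.* Apply Theorem 1 to the positive definite matrix $P=S^{-1}$, and note that $Q^{-1}S=(PQ)^{-1}$. For (a), let $X$ be a companion matrix whose eigenvalues are the reciprocals of the given numbers. For (b), take $X=(I-N_n)^{-1}$. Then $I-Q^{-1}S$ is similar to $N_n$, and (5) applies. □

Tridiagonal matrices cannot be replaced here by diagonal or bidiagonal ones. Let $n\ge4$ and $S=I+\frac12(e_1e_n^T+e_ne_1^T)$, so that $P=S^{-1}$ has the same pattern as $S$. If $Q$ is bidiagonal with diagonal part $D$, inspection of the patterns gives

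$$\operatorname{tr}(PQ)=\operatorname{tr}(PD),\qquad\operatorname{tr}\big((PQ)^2\big)=\operatorname{tr}\big((PD)^2\big).$$

If all eigenvalues of $PQ$ were equal to $\nu\ne0$, then $\operatorname{tr}((PD-\nu I)^2)=0$. Since $PD$ is similar to a symmetric matrix, this would force $D=\nu S$, which is impossible.

We now bound the number of steps from below, for all patterns and all parameters.

**Theorem 3.** *For every symmetric positive definite $S$ outside a set of Lebesgue measure zero, the following holds. If $Q$ is nonsingular with $s$ nonzero entries, and the method (2) terminates in $K$ steps for some parameters with $\omega\ne0$ and $h\ne\alpha r$, then*

$$Ks\ge n^2.$$

*Proof.* Put $X=Q^{-1}S$. The vectors $(A^{-1}B\xi,y)$ form an invariant subspace of $M$. In the coordinates $(\xi,y)$, the matrix $M$ acts there as $F(X)$, where

$$F(t)=\begin{pmatrix}1-\omega&-\omega\\c(r-1)t&1+crt\end{pmatrix}.$$

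So every entry of $F(t)^K$ is a polynomial that annihilates $X$. The first row of $F(t)^K$ has degree at most $K-1$. It is not zero, because $F(0)$ fixes $(1,-1)^T$. Hence the minimal polynomial of $X$ has degree at most $K-1$.

For each eigenvalue $\mu$ of $X$, the matrix $F(\mu)$ is nilpotent, so $1=\det(I-F(\mu))=-\omega c\mu$. Thus $X$ has only one eigenvalue, which is real and nonzero. After rescaling $Q$, the matrix $N=Q^{-1}S-I$ satisfies $N^{K-1}=0$.

Let $d_j=\dim\ker N^j-\dim\ker N^{j-1}$, so that $d_1+\dots+d_{K-1}=n$. The space $\mathcal Z$ of matrices commuting with $N$ has dimension $\sum d_j^2$. By the Cauchy–Schwarz inequality,

$$\Delta:=\sum_jd_j^2-\frac{d_1(d_1-1)}2\ \ge\ \frac{d_1^2}2+\sum_{j=2}^{K-1}d_j^2\ \ge\ \frac{n^2}K.$$

It remains to prove that $s\ge\Delta$ for almost every $S$.

Fix $Q$ and a nilpotent Jordan type. Let $\Sigma_Q$ be the semialgebraic set of symmetric positive definite $S$ for which $Q^{-1}S-I$ has this type. Suppose that $\dot S$ is tangent at $S$ to a smooth manifold contained in $\Sigma_Q$. Then $Q^{-1}\dot S$ is tangent to the similarity class of $N$, so it is a commutator with $N$. Therefore $\operatorname{tr}(ZQ^{-1}\dot S)=0$ for all $Z\in\mathcal Z$. Since $Q^{-1}=(I+N)S^{-1}$ and $\mathcal Z(I+N)=\mathcal Z$, this reads

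$$\operatorname{tr}(ZS^{-1}\dot S)=0\qquad(Z\in\mathcal Z).\tag{9}$$

A matrix $Z$ imposes no condition on the symmetric matrix $\dot S$ exactly when $ZS^{-1}$ is skew-symmetric, that is, when $Z$ is skew-adjoint in the $S$-inner product. Such a $Z\in\mathcal Z$ restricts to a skew-adjoint operator on $\ker N$. If this restriction is zero, then the range of $Z$ is an $N$-invariant subspace $S$-orthogonal to $\ker N$. Every nonzero $N$-invariant subspace contains a nonzero vector of $\ker N$, so $Z=0$.

These $Z$ therefore form a space of dimension at most $d_1(d_1-1)/2$, and (9) contains at least $\Delta$ independent conditions. It follows that

$$\dim\Sigma_Q\le n(n+1)/2-\Delta.$$

Now let $Q$ range over the nonsingular matrices supported on $s<\Delta$ fixed positions. By the dimension theory of semialgebraic sets [3], the union of the sets $\Sigma_Q$ has dimension at most $s+n(n+1)/2-\Delta<n(n+1)/2$. It thus has measure zero. There are only finitely many supports and Jordan types, which completes the proof. □

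The constant in Theorem 3 cannot be improved. To show this we allow $Q$ some dense columns and quote the deadbeat theorem of linear control; see [16].

**Lemma 4.** *Let $H\in\mathbb R^{n\times n}$ and $E\in\mathbb R^{n\times w}$. If the rows of $E^T,E^TH,\dots,E^TH^{k-1}$ span $\mathbb R^n$, then $(H+CE^T)^k=0$ for some $C\in\mathbb R^{n\times w}$.*

**Theorem 4.** *For every problem (1) and every $K\ge2$, there is a nonsingular $Q$ with at most $n^2/(K-1)+2n$ nonzero entries such that the method (2), with parameters (4), terminates in $K$ steps.*

*Proof.* Put $k=K-1$, $w=\lceil n/k\rceil$, $P=S^{-1}$, $E=(e_1,\dots,e_w)$ and

$$Q_0=\sum_{i=1}^{n-w}\varepsilon^ie_ie_{i+w}^T.$$

Let $R_j$ be the span of the rows of $E^T(PQ_0)^i$ for $0\le i<j$. We claim that, as $\varepsilon\to0$, the space $R_j$ contains vectors $e_i^T+O(\varepsilon)$ for all $i\le d:=\min(jw,n)$.

This is clear for $j=1$. Assume it for $j$. The leading $d\times d$ block of $P$ is nonsingular. So for each $i\le d$, the space $R_jP$ contains a bounded vector $\rho_i$ whose first $d$ entries agree with those of $e_i^T$. For $i\le\min(d,n-w)$ we obtain

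$$\varepsilon^{-i}\rho_iQ_0=e_{i+w}^T+O(\varepsilon)\in R_{j+1}.$$

Together with the rows of $E^T$, these vectors prove the claim for $j+1$.

Hence $R_k=\mathbb R^n$ for small $\varepsilon>0$. Replacing $PQ_0$ by $PQ_0-I$ does not change $R_k$, so Lemma 4 gives $C$ with $(PQ_0-I+CE^T)^k=0$. The matrix $Q=Q_0+SCE^T$ has at most $(w+1)n$ nonzero entries and satisfies $(PQ-I)^k=0$. Thus $Q$ is nonsingular, $(I-Q^{-1}S)^k=0$, and (5) applies. □

A matrix of half-bandwidth $w$ has at most $(2w+1)n$ nonzero entries. Theorems 2–4 therefore give the following.

**Corollary 1.** *Let $K_w$ be the least number of steps to termination over all parameters and all $Q$ of half-bandwidth $w$. Let $s_K$ be the least number of nonzero entries of a $Q$ that permits termination in $K$ steps. For almost every symmetric positive definite $S$, all $1\le w\le n$ and all $K\ge2$,*

$$\frac n{2w+1}\le K_w\le\Big\lceil\frac nw\Big\rceil+1,\qquad\frac{n^2}K\le s_K\le\frac{n^2}{K-1}+2n.$$

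*The upper bounds hold for every such $S$.*

In particular, the multiplicity bound $w$ in Theorem 1 cannot be raised to $2w+2$ for band matrices of large order.

## 3. Examples

The eigenvalues of a nonnormal matrix need not describe the early steps of an iteration; compare [11]. The two examples below are computed exactly. They show that a nonsymmetric $Q$ can bring an unbounded gain, or no gain for many steps. We write $\|z\|_S^2=z^TSz$.

**Example 1.** Let $C$ be any symmetric positive definite matrix of order $n/2\ge2$, and put

$$S=\begin{pmatrix}5C&4I\\4I&5C^{-1}\end{pmatrix},\qquad Q=\begin{pmatrix}0&-6I\\ \frac32I&0\end{pmatrix}.$$

This $Q$ has $n$ nonzero entries, and it becomes tridiagonal when the two groups of unknowns are interlaced. We have

$$I-Q^{-1}S=-\frac56\begin{pmatrix}2I&4C^{-1}\\-C&-2I\end{pmatrix},\qquad(I-Q^{-1}S)^2=0.$$

Congruence by $C^{-1/2}\oplus C^{1/2}$ fixes $Q$ and reduces $S$ to the case $C=I$, where a $2\times2$ calculation gives $\|I-Q^{-1}S\|_S=5/2$. With parameters (4), the method therefore terminates in three steps, and the $S$-norm of the error in $y$ never exceeds $5/2$ times its initial value.

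Now take $C=\mathbf 1\mathbf 1^T+\varepsilon I$, where $\mathbf 1$ is the vector of ones and $\varepsilon>0$. Let $\tilde Q$ be any symmetric definite matrix with $\tilde q_{ij}=0$ for at least one pair $i<j\le n/2$. Its quadratic form takes the same value at $e_i+e_j$ and $e_i-e_j$, while that of $S$ takes the values $20+10\varepsilon$ and $10\varepsilon$. Hence the extreme eigenvalues of $\tilde Q^{-1}S$ have ratio $\kappa\ge1+2/\varepsilon$, which is arbitrarily large.

**Example 2.** Let $K,w\ge1$, $p=Kw+1$, $n=(K+1)p$ and $0<\gamma<1$. Define

$$S^{-1}=\big(\gamma^{|i-j|}\big)_{i,j=1}^{K+1}\otimes I_p.$$

Then $S$ is block tridiagonal, with condition number at most $(1+\gamma)^2/(1-\gamma)^2$. By [2], the choice $Q=I$ already allows a convergence factor of at most $\gamma$.

We claim that for every nonsingular $Q$ of half-bandwidth $w$ and all parameters there is a $q\ne0$ such that, with $b=0$ and zero initial vectors,

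$$\|y^{(k)}-y\|_S\ge\gamma^k\|y^{(0)}-y\|_S\qquad(0\le k\le K).\tag{10}$$

The proof adapts the usual chain argument for first-order methods [15]. Let $V_k$ be the space of vectors supported in the first $k$ blocks, and take $q\in V_1$. We have $SV_k\subset V_{k+1}$. Also $V_k\cap QV_k$ has codimension at most $w$ in $V_k$, because $Q$ maps the first $kp-w$ unit vectors into $V_k$.

Suppose that $y^{(k)}$ and $B^Tx^{(k)}$ lie in $V_k$. Then $B^Tx^{(k+1)}$ and the bracket in (2) lie in $V_{k+1}$. At most $w$ further linear conditions on $q$ place the bracket in $QV_{k+1}$, and then $y^{(k+1)}\in V_{k+1}$. Since $p>Kw$, some $q\ne0$ gives $y^{(k)}\in V_k$ for all $k\le K$.

The solution is $y=-S^{-1}q$. It satisfies $\|y\|_S=\|q\|_2$, and its block $k+1$ has Euclidean norm $\gamma^k\|q\|_2$. The diagonal blocks of $S^{-1}$ are identity matrices, so the $S$-norm of a vector is at least the Euclidean norm of each of its blocks. This proves (10). For this $S$, no $Q$ of half-bandwidth $w$ improves on the factor $\gamma$ in the worst case during the first $K\approx\sqrt{n/w}$ steps, although by Theorem 2 one of them makes $M$ nilpotent.

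In summary, the hypotheses of [6] always allow a tridiagonal $Q$ with convergence factor zero, so the spectral radius alone cannot rank the admissible preconditioners. Our proof gives no bound on the entries or the conditioning of $Q$. It remains open which Schur complements admit a sparse terminating $Q$ with moderate transient growth, in the sense of [18], and whether such a $Q$ can be computed efficiently.

## REFERENCES

1. V.I. Arnold, *On matrices depending on parameters*, Russian Math. Surveys **26** (1971), 29-43.
2. Z.Z. Bai, B.N. Parlett and Z.Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math. **102** (2005), 1-38.
3. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
4. J.H. Drew, C.R. Johnson, D.D. Olesky and P. van den Driessche, *Spectrally arbitrary patterns*, Linear Algebra Appl. **308** (2000), 121-137.
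5. S.M. Fallat, H.T. Hall, J.C.-H. Lin and B.L. Shader, *The bifurcation lemma for strong properties in the inverse eigenvalue problem of a graph*, Linear Algebra Appl. **648** (2022), 70-87.
6. X. Feng and L. Shao, *On the generalized SOR-like methods for saddle point problems*, J. Appl. Math. & Informatics **28** (2010), 663-677.
7. M.E. Fisher and A.T. Fuller, *On the stabilization of matrices and the convergence of linear iterative processes*, Proc. Cambridge Philos. Soc. **54** (1958), 417-425.
8. S. Friedland, *Inverse eigenvalue problems*, Linear Algebra Appl. **17** (1977), 15-51.
9. C. Garnett and B.L. Shader, *The nilpotent-centralizer method for spectrally arbitrary patterns*, Linear Algebra Appl. **438** (2013), 3836-3850.
10. G.H. Golub, X. Wu and J.Y. Yuan, *SOR-like methods for augmented systems*, BIT **41** (2001), 71-85.
11. A. Greenbaum, V. Pták and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl. **17** (1996), 465-469.
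12. A. Greenbaum and G.H. Rodrigue, *Optimal preconditioners of a given sparsity pattern*, BIT **29** (1989), 610-634.
13. K. Hassani Monfared, *Existence of a not necessarily symmetric matrix with given distinct eigenvalues and graph*, arXiv:1604.02195.
14. Z.D. Huang and X.Y. Zhou, *On the minimum convergence factor of a class of GSOR-like methods for augmented systems*, Numer. Algorithms **70** (2015), 113-132.
15. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.
16. H.H. Rosenbrock, *State-Space and Multivariable Theory*, Nelson, London, 1970.
17. J. Rosenthal and X. Wang, *The multiplicative inverse eigenvalue problem over an algebraically closed field*, SIAM J. Matrix Anal. Appl. **23** (2001), 517-523.
18. L.N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, Princeton, 2005.
19. X. Wang, *Grassmannian, central projection, and output feedback pole assignment of linear systems*, IEEE Trans. Automat. Control **41** (1996), 786-794.
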